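# A SHORT PROOF OF THE GARATTI–CAMPI RISK BOUND FOR NONDEGENERATE CONVEX SCENARIO PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garatti and Campi assess the risk of a scenario solution, given its complexity, from a prior on the distribution of the complexity alone. Their assessment rests on an explicit bound for the probability that the risk exceeds a given level while exactly $h$ constraints are of support. This article gives a short, self-contained proof of that bound in its original setting: convex programs that, at every sample size, have a unique solution after tie-breaking and are almost surely nondegenerate. A Beta integral turns the moment conditions of scenario theory into one identity between nonnegative measures, and the bound is read off from it. The proof needs no duality, variational problem, or smoothing.

**Key words.** scenario approach, conditional risk, support constraints, Beta distribution

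**MSC codes.** 90C15, 90C25, 62C20

## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^d$ be convex, and let each outcome $\delta$ of a probability space $(\Delta,\mathcal D,\mathbb P)$ specify a convex set $\mathcal X_\delta\subseteq\mathbb R^d$. Independent outcomes $\delta_1,\dots,\delta_n$, called scenarios, define the program

$$
\min_{x\in\mathcal X}\ c^Tx\qquad\text{subject to }x\in\bigcap_{i=1}^n\mathcal X_{\delta_i}.\tag{1.1}
$$

The user solves (1.1) for one sample size $n=N\ge d$ and asks how likely the solution is to fail on a new scenario. The following assumptions and definitions are those of Garatti and Campi [7]. As is customary, measurability is taken for granted.

*Assumption* 1.1 (existence and uniqueness). For every $n\ge0$ and every sample, (1.1) has a solution. Ties are resolved by minimizing fixed convex functions $t_1,t_2,\dots$ in turn, which leaves a single point $x_n^*$. ⋆

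**Definition 1.2** (violation). *The violation, or risk, of a point $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$.* ⋆

**Definition 1.3** (support constraint). *A sampled constraint is of support if deleting it from* (1.1) *changes the solution. The number $s_n^*$ of such constraints is the complexity.* ⋆

*Assumption* 1.4 (nondegeneracy). For every $n$, with probability 1, keeping only the support constraints in (1.1) leaves the solution unchanged. ⋆

Both assumptions concern all sample sizes. This is how they are made in [6], on which the proof in [7] depends. The size $N$ alone would not suffice: for $d=N=1$, $\mathcal X=[0,1]$, $c=1$, $\mathcal X_\delta=\{\delta\}$, and $\delta$ uniform on $[0,1]$, both hold at size $N$, yet $s_N^*=1$ and $V(x_N^*)=1$ almost surely.

### 1.1. Review of earlier results

Calafiore and Campi [4] showed that $s_n^*\le d$. Campi and Garatti [5] proved that $V(x_N^*)$ is dominated by a $\mathrm{Beta}(d,N-d+1)$ variable, using the fact that moments determine a law on $[0,1]$. Another way to this domination is to pad the support set to exactly $d$ elements; see Gärtner and Welzl [9] and Calafiore [1], [2, Corollary 4.6].

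Conditional statements call for a finer quantity,

$$
\mathbb P^N\{V(x_N^*)>\epsilon\ \wedge\ s_N^*=h\}.\tag{1.2}
$$

The main estimate of [7], Theorem 3.1 there, bounds (1.2) explicitly. Its proof has two layers.

The first layer is the wait-and-judge theorem [6, Theorem 1]. It is proved by setting up a generalized moment problem, truncating it, dualizing, and passing to a variational problem over $\mathsf C^d[0,1]$. In the second layer, a piecewise polynomial is proposed for that problem and checked against $d+1$ differential inequalities. Its last derivative contains a Dirac mass, so it must then be smoothed.

Two later results bound (1.2) without reference to $d$. The theory of [8] gives the bound

$$
\min_{h\le m\le N}\frac{\binom Nh}{\binom mh}(1-\epsilon)^{N-m};
$$

see [3, eq. (17)]. The choice $m=d-1$ recovers one of the three cases in [7], but this bound does not imply the whole theorem. For $N=d=2$ and $h=1$, for instance, it gives $\min\{1,2(1-\epsilon)\}$, whereas [7] gives $1-\epsilon^2$.

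More recently, Calafiore [3, Theorem 1] obtained the bound $\sum_{i=0}^h\binom Ni\epsilon^i(1-\epsilon)^{N-i}$, which is sharp over a general class of ordered decision rules. He derives it from an extremal theorem for finite populations by letting the population grow. For $h<d$ it is at least as good as the bound of [7] (Remark 4.3). For $h=d$ it has one term too many, so that case still needs the Beta domination.

### 1.2. The contribution of this article

We prove all three cases of [7, Theorem 3.1], with the same constants, by one argument. It starts from the counting formula of [6], which is proved again here. A Beta integral then converts the moment conditions into identity (3.6), whose terms are nonnegative and add up to a known measure. Dropping terms settles $h=d$ and $h=d-1$. All other values of $h$ require only the inequality

$$
\frac{w-v}{z-v}\le\frac{w-\epsilon}{z-\epsilon},\qquad \epsilon\le v<w\le z.\tag{1.3}
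$$

This holds because the left-hand side equals $1-\frac{z-w}{z-v}$, which is nonincreasing in $v$.

Of the two layers described above, only the counting formula remains. A proof through [3] would need the extremal theorem, the limit, a comparison of the two bounds, and a separate proof for $h=d$. Here, the tools already customary for $h=d$, namely counting and uniqueness of moments, give the entire theorem once the Beta integral and (1.3) are added. Beyond basic integration, we use without proof only the theorems of Helly and Weierstrass.

Section 2 recalls the passage from (1.2) to conditional statements, section 3 contains the proof, and section 4 comments on it.

## 2. From joint to conditional probabilities

This short step is taken from [7, section 2] and is included to make the derivation complete.

Let $\vartheta$ have a prior $\pi$ on a space $\Theta$. Given $\vartheta$, let the scenarios be independent with law $\mathbb P_\vartheta$, where $\mathbb P_\vartheta$ is a Markov kernel. Write $\mathrm P$ for the joint law of $\vartheta$ and the sample, and $V_\vartheta$ for the violation under $\mathbb P_\vartheta$. Set

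$$
\begin{aligned}
F_V(\epsilon\,|\,s_N^*=h)&=\mathrm P\{V_\vartheta(x_N^*)\le\epsilon\mid s_N^*=h\},\\
b_h(\epsilon)&=\sup_{\vartheta\in\Theta}\mathbb P_\vartheta^N\{V_\vartheta(x_N^*)>\epsilon\ \wedge\ s_N^*=h\}.
\end{aligned}
$$

Let $\pi_h'$ be the law of $p_h=\mathbb P_\vartheta^N\{s_N^*=h\}$ under $\pi$.

For each $\vartheta$, the probability inside the supremum is at most $\min\{p_h,b_h(\epsilon)\}$. Integrating over $\vartheta$ and dividing by $\mathrm P\{s_N^*=h\}$, which is the mean of $p_h$, proves the following.

**Theorem 2.1** ([7, Theorem 2.1]). *If Assumption* 1.1 *holds and $\mathrm P\{s_N^*=h\}>0$, then*

$$
F_V(\epsilon\,|\,s_N^*=h)\ge1-\frac{\int_{[0,1]}\min\{p_h,b_h(\epsilon)\}\,\pi_h'(\mathrm dp_h)}{\int_{[0,1]}p_h\,\pi_h'(\mathrm dp_h)}.\tag{2.1}
$$

Any upper bound on $b_h(\epsilon)$ can be substituted in (2.1). The difficulty lies in finding a good one.

## 3. A direct derivation of the bound on $b_h(\epsilon)$

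For positive integers $a,b$, the regularized incomplete Beta function is

$$
\mathrm I_x(a,b)=\frac{(a+b-1)!}{(a-1)!\,(b-1)!}\int_0^xu^{a-1}(1-u)^{b-1}\,\mathrm du=\sum_{i=a}^{a+b-1}\binom{a+b-1}{i}x^i(1-x)^{a+b-1-i}.
$$

We use the convention $0^0=1$.

**Theorem 3.1** ([7, Theorem 3.1]). *Let Assumption* 1.1 *hold, and let Assumption* 1.4 *hold for every $\mathbb P_\vartheta$. Let $N\ge d$, $0\le h\le d$, and $0<\epsilon<1$, and put $r=d-1-h$.*

*If $h=d$, then*

$$
b_h(\epsilon)\le1-\mathrm I_\epsilon(d,N-d+1).\tag{3.1a}
$$

*If $1\le h\le d-1$ and $\epsilon\le h/(d-1)$, then*

$$
\begin{aligned}
b_h(\epsilon)\le{}&1-\mathrm I_{\frac{d-1}{h}\epsilon}(d,N-d+1)\\
&+\mathrm I_{\frac rh\frac{\epsilon}{1-\epsilon}}(d-h,N-d+1)\,\frac{\binom Nh}{\binom{d-1}h}\,\epsilon^h(1-\epsilon)^{N-h}\,\frac{(d-1)^{d-1}}{r^r\,h^h}.
\end{aligned}\tag{3.1b}
$$

*In all remaining cases,*

$$
b_h(\epsilon)\le\frac{\binom Nh}{\binom{d-1}h}(1-\epsilon)^{N-d+1}.\tag{3.1c}
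$$

Writing each $\mathrm I$ as a binomial sum gives formula (3.1) of [7]. The endpoints need no argument, since $b_h(0)\le1$ and $b_h(1)=0$.

The proof uses one integral repeatedly. For $0\le k<d\le n$ and $0\le v\le z\le1$,

$$
d\binom nd\binom{d-1}k\int_v^z(w-v)^{d-1-k}(1-w)^{n-d}\,\mathrm dw=\binom nk(1-v)^{n-k}\,\mathrm I_{\frac{z-v}{1-v}}(d-k,n-d+1).\tag{3.2}
$$

This is the definition of $\mathrm I$ after the substitution $w=v+(1-v)u$; the constant on each side is $n!/[k!\,(d-1-k)!\,(n-d)!]$. For $z=1$ the factor $\mathrm I$ equals 1, and for $v=1$ both sides are read as 0.

***Proof of Theorem* 3.1.** Fix $\vartheta$ and omit it from the notation. It suffices to bound (1.2).

*Step* 1: *Counting support sets.* For $J\subseteq[n]=\{1,\dots,n\}$, let $x_J$ be the solution obtained from the constraints indexed by $J$. Let $S(J)$ index the support constraints of that program, and put $S=S([n])$.

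Adding constraints that a solution already satisfies does not change it. Hence, if $x_J=x_n^*$, every superset of $J$ also gives $x_n^*$. It follows that, almost surely,

$$
x_J=x_n^*\iff S\subseteq J.\tag{3.3}
$$

For the forward implication, use the supersets $[n]\setminus\{i\}$ with $i\notin J$. For the converse, use $x_S=x_n^*$, which is Assumption 1.4.

When $x_J=x_n^*$, applying (3.3) to each $J\setminus\{i\}$ shows that $S(J)=S$. Therefore, almost surely,

$$
S=J\iff S(J)=J\ \text{ and }\ x_J\in\mathcal X_{\delta_i}\text{ for all }i\notin J,
$$

because either side implies $x_J=x_n^*$.

Let $|J|=k$. Given the scenarios in $J$, the other $n-k$ constraints are all satisfied by $x_J$ with probability $(1-V(x_J))^{n-k}$. Define finite measures on $[0,1]$ by

$$
\mu_k(B)=\mathbb P^k\{V(x_k^*)\in B\ \wedge\ s_k^*=k\},
$$

where $\mu_0$ is the unit mass at $V(x_0^*)$. Summing over the $\binom nk$ choices of $J$ gives, for every Borel set $B$,

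$$
\mathbb P^n\{V(x_n^*)\in B\ \wedge\ s_n^*=k\}=\binom nk\int_B(1-v)^{n-k}\,\mu_k(\mathrm dv).\tag{3.4}
$$

*Step* 2: *An identity between measures.* For $k<d$, set

$$
g_{k,B}(w)=\binom{d-1}k\int_{B\cap[0,w)}(w-v)^{d-1-k}\,\mu_k(\mathrm dv),\qquad g_k=g_{k,[0,1]}.
$$

Insert (3.2) with $z=1$ into (3.4) and exchange the order of integration. For $k<d\le n$, this gives

$$
\mathbb P^n\{V(x_n^*)\in B\ \wedge\ s_n^*=k\}=d\binom nd\int_0^1g_{k,B}(w)(1-w)^{n-d}\,\mathrm dw.\tag{3.5}
$$

All complexities now carry the same weight $\binom nd(1-w)^{n-d}$ that $k=d$ carries in (3.4). Since $s_n^*\le d$,¹ the probabilities of $s_n^*=0,\dots,d$ add up to 1. Thus

$$
\binom nd\int_{[0,1]}(1-w)^{n-d}\Big[\mu_d(\mathrm dw)+d\sum_{k=0}^{d-1}g_k(w)\,\mathrm dw\Big]=1\qquad\text{for all }n\ge d.
$$

The measure $d\cdot w^{d-1}\,\mathrm dw$ satisfies the same equations, by (3.2) with $k=0$, $v=0$, $z=1$. These two finite measures therefore give the same integral to every polynomial. By the Weierstrass approximation theorem, they coincide:

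$$
\mu_d(\mathrm dw)+d\sum_{k=0}^{d-1}g_k(w)\,\mathrm dw=d\cdot w^{d-1}\,\mathrm dw.\tag{3.6}
$$

Every term on the left is nonnegative, so

$$
\mu_d(\mathrm dw)\le d\cdot w^{d-1}\,\mathrm dw,\qquad g_k(w)\le w^{d-1}\quad(k<d).\tag{3.7}
$$

The second inequality holds at first almost everywhere. It extends to all $w\in(0,1]$ because $g_k$ is left-continuous, by monotone convergence.

*Step* 3: *Reading off the bound.* Take $n=N$, $k=h$, and $B=(\epsilon,1]$. For $h<d$, write $g=g_{h,B}$. This function vanishes on $[0,\epsilon]$ and is at most $g_h$.

Substitute (3.7) into (3.4) if $h=d$, and into (3.5) otherwise. In both cases, (1.2) is at most

$$
d\binom Nd\int_\epsilon^1w^{d-1}(1-w)^{N-d}\,\mathrm dw=1-\mathrm I_\epsilon(d,N-d+1).
$$

This proves (3.1a). It also proves (3.1b) for $h=d-1$, where the last term of (3.1b) is zero.

Now let $h<d$ and choose any $z\in(\epsilon,1]$. Raising (1.3) to the power $r$, multiplying by $(z-v)^r$, and integrating against $\mu_h$ gives

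$$
g(w)\le\Big(\frac{w-\epsilon}{z-\epsilon}\Big)^rg(z)\le\frac{z^{d-1}}{(z-\epsilon)^r}\,(w-\epsilon)^r,\qquad \epsilon<w\le z.
$$

In (3.5), use this estimate on $(\epsilon,z]$ and use $g(w)\le w^{d-1}$ on $(z,1]$. Evaluating the integrals by (3.2), we obtain

$$
\begin{aligned}
\mathbb P^N\{V(x_N^*)>\epsilon\wedge s_N^*=h\}\le{}&1-\mathrm I_z(d,N-d+1)\\
&+\frac{z^{d-1}}{(z-\epsilon)^r}\,\frac{\binom Nh}{\binom{d-1}h}(1-\epsilon)^{N-h}\,\mathrm I_{\frac{z-\epsilon}{1-\epsilon}}(d-h,N-d+1).
\end{aligned}\tag{3.8}
$$

The choice $z=1$ gives (3.1c). If $1\le h\le d-2$ and $\epsilon\le h/(d-1)$, take $z=(d-1)\epsilon/h$, which lies in $(\epsilon,1]$. Then

$$
z-\epsilon=\frac{r\epsilon}h,\qquad\frac{z^{d-1}}{(z-\epsilon)^r}=\epsilon^h\,\frac{(d-1)^{d-1}}{r^r\,h^h},
$$

and (3.8) becomes (3.1b). None of the bounds depends on $\vartheta$, so they hold for $b_h(\epsilon)$. ∎

¹ For completeness, here is the standard argument for this fact from [4]. Suppose that constraints $1,\dots,d+1$ are of support. Let $C$ consist of the points of $\mathcal X$ that satisfy all the other constraints and strictly precede $x_n^*$ in the lexicographic order of $(c^Tx,t_1(x),t_2(x),\dots)$. This set is convex. Any $d+1$ of the $d+2$ sets $C,\mathcal X_{\delta_1},\dots,\mathcal X_{\delta_{d+1}}$ share a point: $x_n^*$ if $C$ is omitted, and $x_{[n]\setminus\{i\}}$ if $\mathcal X_{\delta_i}$ is omitted. By Helly's theorem, finitely many convex sets in $\mathbb R^d$ have a common point whenever every $d+1$ of them do. Such a point contradicts the optimality of $x_n^*$.

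## 4. An example and some remarks

The proof does not depend on this section. We first check identity (3.6) on a problem whose complexity is random.

*Example* 4.1. Minimize $x_1+x_2$ over $[0,1]^2$ subject to $x\ge\delta_i$ componentwise, with $\delta$ uniform on the square (cf. [2, section 5.3]). Here $V(x)=1-x_1x_2$, so $\mu_0$ is the unit mass at 1 and $g_0=0$.

The measure $\mu_1$ has density $-\log(1-w)$, whence $g_1(w)=w+(1-w)\log(1-w)$. Two scenarios are both of support with probability $1/2$, independently of the coordinatewise maxima. It follows that $\mu_2$ has density $-2(1-w)\log(1-w)$. Adding $2g_1(w)$ gives $2w$, as (3.6) requires. ⋆

*Remark* 4.2 (origin of the ingredients). Formula (3.4) and the resulting moment conditions come from [6]. Identifying a measure by its moments in this context goes back to [5]. Step 2 is an analytic counterpart of the padding in [1, 2, 9], with the integral (3.2) standing in for the $d-k$ added elements. Padding is used there to bound the overall violation. The point here is to keep the contribution of each complexity separate, which yields the pointwise estimates (3.7).

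The splitting point $z$ is the number $1-\tau$ in the dual function of [7]. Formula (3.8) explains its value. For $1\le h\le d-2$, the factor $z^{d-1}/(z-\epsilon)^r$ is smallest over $z>\epsilon$ at $z=(d-1)\epsilon/h$. The bound changes form at $\epsilon=h/(d-1)$ because this minimizer then reaches 1. ⋆

*Remark* 4.3 (comparison with the bound of [3]). Let $h<d$, and let $\mu$ be the law of $\max\{\epsilon,U_1,\dots,U_h\}$, with the $U_i$ independent and uniform on $[0,1]$. Beta integrals give

$$
\binom Nh\int(1-v)^{N-h}\,\mu(\mathrm dv)=\sum_{i=0}^h\binom Ni\epsilon^i(1-\epsilon)^{N-i},\qquad
\binom{d-1}h\int_{[0,w)}(w-v)^r\,\mu(\mathrm dv)\le w^{d-1}.
$$

The second relation is an equality for $\epsilon=0$ and $w>0$, and its left-hand side is nonincreasing in $\epsilon$. The computation of Step 3 therefore applies to $\mu$, with $B=[\epsilon,1]$. It shows that Calafiore's bound does not exceed (3.1b) or (3.1c). What this article offers is thus a simpler proof of the theorem of [7]; it does not reprove or improve the sharper bound of [3]. ⋆

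## 5. Conclusions

For convex scenario programs that are uniquely solvable and nondegenerate at every sample size, the risk distributions at the different complexities are tied together by identity (3.6). Nonnegativity of its terms and inequality (1.3) give the Garatti–Campi bound in all three of its cases. Together with Theorem 2.1, this establishes their conditional risk assessment without the wait-and-judge variational theory.
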